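\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dt}{\Delta t}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}

\begin{document}

\title{Probability to infer a wrong diffusion coefficient from a trajectory: \\ large deviations at two speeds, with application to diffusion in a disordered potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary isotropic diffusion with smooth periodic coefficients in dimension $d$ is recorded with time step $\dt$ during a time $T$, and its diffusion coefficient is inferred in each cell of a grid of mesh $h$. At Level 2.5, the cost of an error is proportional to $T/\dt$, so that errors seem impossible in the continuous-time limit. We compute the probability that all cells are visited and that the inferred profile lies in a prescribed smooth band. Suppose that the true profile lies in the band on a region $\Omega$ and leaves it transversally. For the mean-square-displacement estimator, minus the logarithm of this probability is then asymptotic to $\lambda(\Omega)T+{\cal A}\,h^{1-d}/\sqrt{\dt}$. This holds uniformly in $T\geq1$, as $h\to0$ with $\sqrt{\dt}$ small compared to $h/\ln(1/h)$ and to $h^{d-1}$. Here $\lambda(\Omega)$ is a Dirichlet eigenvalue, while ${\cal A}$ is an explicit integral multiplied by a travelling-salesman constant, equal to $1$ for $d=1$ and to $\sqrt2/3$ for $d=2$. For the Gaussian maximum-likelihood estimator, we obtain the same first term, the exact second term for $d=1$, and its order for $d\geq2$. The speed $T/\dt$ is recovered when the band misses the true profile everywhere.
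\end{abstract}

\maketitle

\section{Introduction}

Maps of forces and of diffusion coefficients are commonly reconstructed from recorded trajectories \cite{masson,turkcan,frishman}. The simplest method divides space into cells and averages the squared displacements that start in each cell. Local estimators of this kind have well understood typical fluctuations \cite{florens,jacod}. Large deviations of sums of squared displacements have been studied when the diffusion coefficient is constant, or varies in time independently of the driving noise \cite{djellout,kanaya,thapa}. Their speed is then the number $T/\dt$ of recorded steps.

For a coefficient $D(x)$ that depends on the position, Monthus \cite{monthus} has used the large deviations at Level 2.5 \cite{maes,barato} to study the joint law of the inferred It\^o force $\hat f$, the inferred coefficient $\hat D$, and the steady state $\hat P^*$ that they produce. For the It\^o discretization, her rate function with respect to $T$ is
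\begin{equation}
\int dx\,\hat P^*(x)\left[\frac{|\hat f(x)-f(x)|^2}{4D(x)}+\frac1{\dt}V\!\left(\frac{\hat D(x)}{D(x)}\right)\right],
\qquad V(r)\equiv\frac d2\,(r-1-\ln r).
\label{source}
\end{equation}
She concludes that $\hat D$ cannot fluctuate when $\dt\to0$. Her later work \cite{missing} describes the remaining fluctuations, of order $\sqrt{\dt}$.

The divergent term of Eq. \ref{source}, however, is weighted by $\hat P^*$, which can itself become small. This leads to the question studied here: what is the probability to infer a given wrong profile $\hat D$, when nothing is imposed on $\hat f$ and $\hat P^*$?

The answer is the sum of two costs. The trajectory spends almost all its time in the region $\Omega$ where the requested profile is correct. This costs $\lambda(\Omega)T$, however large the errors are elsewhere. The trajectory must also visit the other cells in order to produce wrong estimates there. It does so during a short ballistic tour, whose cost is of order $h^{1-d}/\sqrt{\dt}$ for cells of side $h$. This second cost is invisible in Eq. \ref{source}, where $T\to\infty$ is taken first, and it dominates at fixed $T$. In dimension one, the speed at fixed $T$ is thus the square root of the number of observations. To our knowledge, these asymptotics are new. We prove them for the sampled diffusion itself, without discretizing the dynamics.

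Several ingredients are classical. The eigenvalue cost of confinement is that of Donsker and Varadhan \cite{dv}. That the laws of two diffusions become mutually singular only at a random time is the subject of the theory of separating times \cite{cherny}. The balance between kinetic and potential costs along a fast path underlies the Agmon metric \cite{carmona}. The geometry of the tour is handled with the subadditive methods developed for the travelling salesman problem \cite{bhh,steele}.

Section \ref{sec_general} gives the setting and the results, and section \ref{sec_tools} states two preliminary lemmas. The probability is bounded from above in section \ref{sec_upper} and from below in section \ref{sec_lower}. Section \ref{sec_everywhere} treats profiles that are wrong everywhere. Section \ref{sec_potential} applies the results to a disordered potential, and section \ref{sec_conclusion} concludes. The preliminary lemmas are proved in two appendices.

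\section{General setting and main results}
\label{sec_general}

\subsection{Model, data and estimators}

Let $f$ and $D>0$ be smooth on the torus $\Tor=\mathbb R^d/\mathbb Z^d$. We consider the It\^o equation and its generator
\begin{equation}
dX=f(X)\,dt+\sqrt{2D(X)}\,dW,\qquad{\cal L}=D\nabla^2+f\cdot\nabla .
\end{equation}
The process starts in its steady state. We only use that the initial density is bounded below.

The data are the positions $X_k=X(k\dt)$ for $0\leq k\leq N=T/\dt$, with displacements $\delta_k=X_{k+1}-X_k$ measured in $\mathbb R^d$. The torus is divided into $h^{-d}$ cubic cells of side $h$ and centers $x_j$. We write $k\in j$ if $k<N$ and $X_k$ is in cell $j$, and we call $n_j$ the number of these steps. When $n_j\geq1$, we set
\begin{equation}
\hat D^{\rm kin}_j=\frac{\sum_{k\in j}|\delta_k|^2}{2d\,n_j\dt},\qquad
\hat D^{\rm ML}_j=\frac{\sum_{k\in j}|\delta_k-\hat f_j\dt|^2}{2d\,n_j\dt},\qquad
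\hat f_j=\frac{\sum_{k\in j}\delta_k}{n_j\dt}.
\end{equation}
The first is the mean-square-displacement estimator. The second maximizes the Gaussian likelihood of the It\^o discretization, jointly with the force. Up to normalization, they are the kinetic energy per unit density and the excess of kinetic energy of the Appendix of Ref. \cite{monthus}.

All limits are taken in the regime
\begin{equation}
h\to0,\qquad\frac{\sqrt{\dt}}h\ln\frac1h\to0,\qquad\frac{\sqrt{\dt}}{h^{d-1}}\to0,
\label{regime}
\end{equation}
and every $o(1)$ is uniform in $T\geq1$. The last condition follows from the others for $d\leq2$. The numbers of steps needed to cross one cell and to cross all cells ballistically are of order
\begin{equation}
u=\frac h{\sqrt{\dt}},\qquad v=h^{-d}u=\frac{h^{1-d}}{\sqrt{\dt}}.
\end{equation}
Eq. \ref{regime} gives $\ln(1/h)=o(u)$, $h^{-d}=o(v)$ and $\dt^{-1/2}\leq v=o(1/\dt)$. The letters $c,C$ denote positive constants that do not depend on $h,\dt,T$.

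\subsection{Event of a wrong inference}

A band is a pair of smooth functions $0<a<b$ on $\Tor$. We always assume transversality: the gradients of $a-D$ and of $b-D$ do not vanish at their respective zeros. For either estimator, the event of interest is
\begin{equation}
{\cal E}=\left\{n_j\geq1\ \text{ and }\ a(x_j)\leq\hat D_j\leq b(x_j)\ \text{ for every cell }j\right\}.
\end{equation}
The band contains the true profile on the smooth open set $\Omega=\{a<D<b\}$. We call $r(x)$ the point of the interval $[a(x)/D(x),\,b(x)/D(x)]$ that is closest to $1$. Thus $r$ is continuous, and $r=1$ exactly on $\overline\Omega$.

\subsection{Ingredients of the rate function}

(i) For $\emptyset\neq\Omega\neq\Tor$, let $\lambda(\Omega)>0$ be the smallest of the principal Dirichlet eigenvalues of $-{\cal L}$ on the components of $\Omega$. We use the standard facts \cite{pinsky} that $\lambda$ decreases with the domain and is continuous under smooth displacements of the boundary. The principal eigenfunction of a component is positive inside and smooth up to the boundary, where its gradient does not vanish.

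(ii) Let $L(M)$ be the infimum of the lengths of the curves that meet all the $M^d$ closed unit cells of $[0,M]^d$. We set
\begin{equation}
\kappa_d=\lim_{M\to\infty}\frac{L(M)}{M^d}\in(0,\infty),\qquad\kappa_1=1,\qquad\kappa_2=\frac{\sqrt2}3 .
\label{kappa}
\end{equation}
The existence of the limit and these two values are justified in Appendix \ref{app_geometry}.

(iii) The function $\omega(r)$ is defined in parametric form by
\begin{equation}
r=\frac{s(1-\ln s)}{2-s},\qquad\omega=\sqrt{\frac{d\,(s-1-\ln s)}{s(2-s)}},\qquad0<s<2 .
\label{omega}
\end{equation}
Since $dr/ds=(s-2\ln s)/(2-s)^2>0$, the first relation defines an increasing function $s(r)$ on $(0,\infty)$, with $s(1)=1$.

To interpret $\omega$, consider a Gaussian step of mean $m$ and variance $s$ per coordinate. Its relative entropy with respect to the standard Gaussian is
\begin{equation}
H(m,s)=\frac{|m|^2}2+V(s).
\end{equation}
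For $s=s(r)$ and $|m|=s\,\omega(r)$, Eq. \ref{omega} gives
\begin{equation}
s+\frac{|m|^2}d=r,\qquad H(m,s)=|m|\,\omega(r).
\label{identities}
\end{equation}
These steps therefore have mean square $r$ per coordinate, and they cost $\omega(r)$ per unit distance travelled. Since $s\leq r$, the quantity $2H=d(r-1-\ln s)$ is at least $2V(r)$. It is also at least $|m|^2$, so that
\begin{equation}
\omega(r)\geq\tfrac12\sqrt{2V(r)}.
\label{half}
\end{equation}

\subsection{Large deviations for the inferred diffusion coefficient}

The three theorems hold under the above assumptions, in the regime of Eq. \ref{regime}.

\begin{theorem}\label{th_kin}
If $\emptyset\neq\Omega\neq\Tor$, the estimator $\hat D^{\rm kin}$ satisfies
\begin{equation}
-\ln\Pb({\cal E})=(1+o(1))\left[\lambda(\Omega)\,T+\kappa_d\,\frac{h^{1-d}}{\sqrt{\dt}}\int_\Tor\frac{\omega(r(x))}{\sqrt{2D(x)}}\,dx\right].
\label{main}
\end{equation}
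\end{theorem}

\begin{theorem}\label{th_ml}
If $\emptyset\neq\Omega\neq\Tor$ and $d=1$, the estimator $\hat D^{\rm ML}$ satisfies
\begin{equation}
-\ln\Pb({\cal E})=(1+o(1))\left[\lambda(\Omega)\,T+\int_\Tor\sqrt{\frac{V(r(x))}{D(x)\,\dt}}\,dx\right].
\label{mainml}
\end{equation}
If $\emptyset\neq\Omega\neq\Tor$ and $d\geq2$, it satisfies
\begin{equation}
(1-o(1))\left[\lambda(\Omega)T+\frac{\kappa_d\,v}2\int_\Tor\sqrt{\frac{V(r)}D}\,dx\right]\leq-\ln\Pb({\cal E})\leq(1+o(1))\,\lambda(\Omega)T+Cv .
\label{mainmld}
\end{equation}
\end{theorem}

\begin{theorem}\label{th_empty}
If $\Omega=\emptyset$, both estimators satisfy
\begin{equation}
c\,\frac T{\dt}\leq-\ln\Pb({\cal E})\leq(1+o(1))\,\frac T{\dt}\,\min_xV(r(x)).
\end{equation}
The second bound is an asymptotic equality if $1-1/r(x)<\min D/\max D$ for all $x$. This includes every band with $b<D$, and every band with $\Omega=\emptyset$ when $D$ is constant.
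\end{theorem}

The last term of Eq. \ref{mainml} is the tunnelling action through the potential $V/\dt$ of Eq. \ref{source}.

\subsection{Translation for a single wrong profile}

Let $R\not\equiv D$ be a smooth positive profile and take the band $R\pm\epsilon$. By Sard's theorem, it is transversal for almost every $\epsilon$. Letting $\epsilon\to0$ along these values, after the other limits, gives two regimes.

(a) Suppose that $T/v\to\infty$ and that $\{R=D\}$ is the closure of a non-empty smooth open set $\Omega_0$. Then $-T^{-1}\ln\Pb({\cal E})\to\lambda(\Omega_0)$ for both estimators. This rate is finite, and it does not depend on the values of $R$ outside $\Omega_0$.

(b) Suppose that $T/v\to0$, for instance because $T$ is fixed, and that $R=D$ at one point at least. Then for $\hat D^{\rm kin}$,
\begin{equation}
-\frac1v\ln\Pb({\cal E})\to\kappa_d\int_\Tor\frac{\omega(R/D)}{\sqrt{2D}}\,dx .
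\end{equation}
This rate function has a cusp at its minimum, since $\omega(r)\simeq\sqrt{d/2}\,|r-1|$ near $r=1$. It is not convex, since $\omega(r)\simeq\frac12\sqrt{d\,r}$ at large $r$.

\section{Statistics of one step and geometry of the tours}
\label{sec_tools}

\subsection{Rescaled displacements}

We write $D_j=D(x_j)$, and similarly for other functions. For $k\in j$, let $\zeta_k=\delta_k/\sqrt{2D_j\dt}$. With a bar for the average over the steps of cell $j$,
\begin{equation}
\frac{\hat D^{\rm kin}_j}{D_j}=\frac{\overline{|\zeta|^2}}d,\qquad\frac{\hat D^{\rm ML}_j}{D_j}=\frac{\overline{|\zeta|^2}-|\overline\zeta|^2}d .
\label{ratios}
\end{equation}
A step is called short if, throughout its duration, the path stays within distance $\ell=(v\dt)^{1/4}$ of its starting point. Otherwise it is long. Note that $\ell\to0$ and $v=o(\ell^2/\dt)$.

A test is a polynomial $\chi(\zeta)=\theta|\zeta|^2+\chi_1\cdot\zeta+\chi_0$ with $\theta<1/2$. In each argument, the coefficients of the tests stay in a fixed compact subset of $\{\theta<1/2\}$. Let $Z$ be a standard Gaussian vector and let $\theta_0=\min D/(2\max D)$.

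\begin{lemma}\label{lem_step}
Allow the smooth force to depend on $\dt$, with $\sup|f|\leq C\dt^{-1/4}$. Uniformly in the starting point, a step is long with probability at most $Ce^{-c\ell^2/\dt}$. For every polynomial $Q$, uniformly in the starting point and in the test,
\begin{equation}
\Ex\left[Q(\zeta)e^{\chi(\zeta)};\ {\rm short}\right]=\Ex\left[Q(Z)e^{\chi(Z)}\right]+o(1).
\label{onestep}
\end{equation}
This remains true if a term $o(1)|\zeta|$ is added to the exponent on the left. The restriction to short steps can be dropped if the compact set of tests lies in $\{\theta<\theta_0\}$.
\end{lemma}

\subsection{Curves that visit all the cells}

\begin{lemma}\label{lem_geo}
Let $g\geq0$ be continuous on $\Tor$, and let $dl$ denote arc length.

(a) Every polygonal curve $\Gamma$ that meets all the closed cells satisfies $\int_\Gamma g\,dl\geq h^{1-d}\left(\kappa_d\int_\Tor g-o(1)\right)$, uniformly in $\Gamma$.

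(b) For every $\eta>0$ and $x_*\in\Tor$, there are constants $c_0,C_0$ and, for each small $h$, a polygonal curve, called the tour, with the following properties. Its sides have lengths in $[c_0h,C_0h]$. Each cell is within distance $h$ of at most $C_0$ sides. Each cell contains a ball of radius $c_0h$ centered at a vertex, and for the cell of $x_*$ this is the last vertex. Finally, $\int_{\rm tour}g\,dl\leq h^{1-d}\left((\kappa_d+\eta)\int_\Tor g+o(1)\right)$.
\end{lemma}

\section{Upper bounds on the probability of a wrong inference}
\label{sec_upper}

The estimates of this section hold for every fixed smooth force and every initial law. This freedom is used in subsection \ref{sub_confine}.

\subsection{Two exponential inequalities}

We say that a test $\chi$ fires in cell $j$ if $\sum_{k\in j}\chi(\zeta_k)\geq0$. We write
\begin{equation}
\Lambda_\chi(\mu)=\ln\Ex\,e^{\chi(Z)+\mu\cdot Z}.
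\end{equation}
Let $B\subset\Tor$ be closed. A cell is marked if its center is in $B$, and $N_B$ is the number of steps that start in marked cells. Suppose that each marked cell carries a list of at most $C$ tests. Let ${\cal F}$ be the event that in every marked cell, some test of its list fires.

For $0<\epsilon<1/2$, set $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ such that $|X_k-X_{k_i}|\geq\epsilon h$ or $k=N$. The skeleton $\Gamma$ of the trajectory is the polygon with vertices $Y_i=X_{k_i}$. It runs from $X_0$ to $X_N$.

\begin{lemma}\label{lem_upper}
Let $\gamma>0$.

(a) If $\Lambda_\chi(0)\leq-\gamma$ for all listed tests, then $\Ex[e^{cN_B};{\cal F}]\leq e^{o(v)}$ for some $c>0$. Every $c<\gamma$ works if the compact set of tests lies in $\{\theta<\theta_0\}$.

(b) Let $g\geq0$ and $p$ be continuous functions supported in the interior of $B$, with $p=0$ if $d\geq2$. Suppose that the tests of each marked cell $j$ satisfy
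\begin{equation}
\Lambda_\chi(\mu)\leq-\gamma\qquad\text{whenever}\qquad\left|\mu/\sqrt{2D_j}-p(x_j)\right|\leq g(x_j).
\label{tolerance}
\end{equation}
Then for every fixed $A>0$,
\begin{equation}
\Pb\left({\cal F}\ \text{ and }\ (1-2\epsilon)\int_\Gamma g\,dl+\int_{X_0}^{X_N}p\,dx\geq A\,h^{1-d}\right)\leq T\,e^{-(A-o(1))v}.
\end{equation}
\end{lemma}

{\it Proof.} There are at most $C^{h^{-d}}=e^{o(v)}$ ways to select one test in each marked cell. We may therefore assume that each list has a single test.

For (a), choose $t\in(0,1]$ such that $t\theta<\theta_0$ on the compact set of tests, with $t=1$ if possible. Jensen's inequality gives $\Lambda_{t\chi}(0)\leq-t\gamma$. For $c<t\gamma$, Lemma \ref{lem_step} shows that the product of the factors $e^{t\chi(\zeta_k)+c}$ over the steps from marked cells is a supermartingale. On ${\cal F}$, its final value is at least $e^{cN_B}$.

For (b), compactness gives $\gamma'>0$ such that Eq. \ref{tolerance} holds with $\gamma/2$ in place of $\gamma$ and $g+2\gamma'$ in place of $g$. We also take $\gamma'$ so small that $B$ contains the $2\gamma'$-neighborhood of the support of $g$. Set $G_i=g(Y_i)+\gamma'$ if $Y_i$ is within distance $\gamma'$ of this support, and $G_i=0$ otherwise.

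Choose a finite set ${\cal U}$ of unit vectors such that $\max_{e\in{\cal U}}e\cdot y\geq(1-\epsilon)|y|$ for all $y$, and fix a sequence $e_i\in{\cal U}$. To a step $k$ with $k_i\leq k<k_{i+1}$, attach the factor
\begin{equation}
{\bf 1}_{\rm short}\,\exp\left[\chi(\zeta_k)+\frac1{\sqrt{\dt}}\left(G_i\,e_i\cdot\delta_k+\int_{X_k}^{X_{k+1}}p\,dx\right)\right],
\label{factor}
\end{equation}
with $\chi=0$ in unmarked cells. The index $i$ and the weight $G_i$ are known at the beginning of the step. For a short step from an unmarked cell, the exponent vanishes. For a short step from a marked cell $j$, it equals
\[
\chi(\zeta_k)+\sqrt{2D_j}\,\big(G_ie_i+p(x_j)\big)\cdot\zeta_k+o(1)|\zeta_k|,
\]
where $G_i\leq g(x_j)+2\gamma'$. By Lemma \ref{lem_step}, each factor has conditional mean at most $1$. So their product has mean at most $1$.

We now average this product over independent uniform choices of the $e_i$. A side of length $l_i$ with $G_i>0$ contributes at least $|{\cal U}|^{-1}\exp[(1-\epsilon)G_il_i/\sqrt{\dt}]$. Except for the last side, $G_il_i/\sqrt{\dt}\geq\gamma'\epsilon u\to\infty$. The prefactor can then be absorbed by replacing $1-\epsilon$ with $1-2\epsilon$.

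If all steps are short, then $l_i\leq\epsilon h+\ell\to0$, so that $G_i\geq g$ along side $i$. On ${\cal F}$, the tests give a non-negative contribution. Hence
\[
\Ex\left[\exp\left(\frac{(1-2\epsilon)\int_\Gamma g\,dl+\int_{X_0}^{X_N}p\,dx}{\sqrt{\dt}}\right);\ {\cal F},\ \text{all steps short}\right]\leq|{\cal U}| .
\]
We conclude with Markov's inequality, since the probability of a long step is at most $C(T/\dt)e^{-c\ell^2/\dt}\leq Te^{-Av}$. $\square$

\subsection{Tests that detect a wrong diffusion coefficient}

For $s,r>0$ and $m\in\mathbb R^d$, a Gaussian integration gives
\begin{equation}
\chi=\frac{s-1}{2s}\left(|\zeta-m|^2-d\,r\right),\qquad
\Lambda_\chi(\mu)=\frac d2\left(\ln s-r\,\frac{s-1}s\right)+\frac{|\mu|^2}2+\frac{s-1}2|\mu-m|^2 .
\end{equation}
In cell $j$ we take $r=r_j$, with one of the two choices
\begin{eqnarray}
s=s(r),\ m=0:&\qquad&\Lambda_\chi(\mu)=\frac s2\left(|\mu|^2-\omega(r)^2\right),\label{test1}\\
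s=r,\ m\text{ arbitrary}:&\qquad&\Lambda_\chi(\mu)=\frac{|\mu|^2}2-V(r)+\frac{r-1}2|\mu-m|^2 .\label{test2}
\end{eqnarray}
On ${\cal E}$, we have $\hat D_j/D_j\geq r_j$ if $r_j>1$, and $\hat D_j/D_j\leq r_j$ if $r_j<1$. Eq. \ref{ratios} then has the following consequences on ${\cal E}$.

(i) For $\hat D^{\rm kin}$, the test of Eq. \ref{test1} fires. So does the test of Eq. \ref{test2} with $m=0$.

(ii) For $\hat D^{\rm ML}$ and $r_j>1$, all the tests of Eqs \ref{test1} and \ref{test2} fire, because $\overline{|\zeta-m|^2}$ is smallest at $m=\overline\zeta$.

(iii) For $\hat D^{\rm ML}$ and $r_j<1$, and for any $\epsilon'>0$, there is a list of bounded size in which some test fires and in which every test satisfies
\begin{equation}
\Lambda_\chi(\mu)\leq\frac{|\mu|^2}2-V(r_j)+\epsilon'\qquad\text{for }|\mu|^2\leq2V(r_j).
\label{test3}
\end{equation}
To construct it, first include the $2d$ tests $\pm\zeta^{(i)}-K$, where $\zeta^{(i)}$ is a coordinate and $K$ is large enough for Eq. \ref{test3} to hold. If none of them fires, then $\overline\zeta\in[-K,K]^d$. Next include the tests of Eq. \ref{test2} increased by the constant $\epsilon'$, for all $m$ in a fine finite net of this cube. Since $\overline{|\zeta-m|^2}\leq d\,r_j+|\overline\zeta-m|^2$, one of these fires. They satisfy Eq. \ref{test3} because the last term of Eq. \ref{test2} is not positive.

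\subsection{Cost of visiting all the cells}
\label{sub_cover}

On ${\cal E}$, each cell is within distance $\epsilon h$ of a vertex of the skeleton. Adding one detour of length at most $2\epsilon h$ per cell gives a curve to which Lemma \ref{lem_geo}(a) applies. Therefore
\begin{equation}
\int_\Gamma g\,dl\geq h^{1-d}\left(\kappa_d\int_\Tor g-2\epsilon\max g-o(1)\right)\qquad\text{on }{\cal E}.
\label{length}
\end{equation}

For $\hat D^{\rm kin}$, let $w=\omega(r)/\sqrt{2D}$, $B=\{w\geq\eta\}$ and $g=(w-2\eta)_+$. The tests of Eq. \ref{test1} satisfy Eq. \ref{tolerance} with $p=0$ and some $\gamma>0$.

For $\hat D^{\rm ML}$, let $w=\sqrt{V(r)/D}$ and $B=\{w\geq\eta\}$. Where $r<1$, take $g=(w-2\eta)_+$ and the lists (iii), with $\epsilon'$ small. Where $r>1$, take $g=\frac12(w-2\eta)_+$ and the tests of Eq. \ref{test1}. By Eqs \ref{test3} and \ref{half}, Eq. \ref{tolerance} again holds with $p=0$.

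In both cases ${\cal E}\subset{\cal F}$. We combine Lemma \ref{lem_upper}(b) with Eq. \ref{length} and let $\epsilon,\eta\to0$. This gives
\begin{equation}
\Pb({\cal E})\leq T\,e^{-({\cal A}-o(1))v},
\label{coverbound}
\end{equation}
with ${\cal A}=\kappa_d\int w$ for $\hat D^{\rm kin}$ and ${\cal A}=\frac12\kappa_d\int w$ for $\hat D^{\rm ML}$. The same tests and Lemma \ref{lem_upper}(a) give, for every closed set $B$ disjoint from $\overline\Omega$, a constant $c>0$ such that
\begin{equation}
\Ex\left[e^{cN_B};{\cal E}\right]\leq e^{o(v)}.
\label{fewsteps}
\end{equation}

\subsection{Sharp cost for the maximum-likelihood estimator on the ring}

For $\hat D^{\rm ML}$ and $d=1$, we now prove Eq. \ref{coverbound} with ${\cal A}=\int w$. The idea is that a visited point is either crossed with a net displacement or crossed at least twice.

Divide the ring into $K$ equal arcs. Choose a continuous function $0\leq\tilde w\leq(w-2\eta)_+$ that vanishes near the ends of the arcs and has $\int\tilde w\geq\int w-3\eta$. Let $J$ be the projection on the ring of the segment from $X_0$ to $X_N$. Each arc is contained in $J$ or disjoint from $J$, with at most two exceptions. At the price of a constant factor in the probability, we fix the types of all the arcs and the sign of $X_N-X_0$. By symmetry, suppose that $X_N\geq X_0$.

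Where $r<1$, take $g=\tilde w$, $p=0$ and the lists (iii). Where $r>1$, the choice depends on the arc:
\begin{itemize}
\item on an arc contained in $J$, take $g=0$, $p=\tilde w$, and the test of Eq. \ref{test2} with $m=\sqrt{2D_j}\,p(x_j)$;
\item on an arc disjoint from $J$, take $g=\tilde w/2$, $p=0$, and the test of Eq. \ref{test1};
\item on an exceptional arc, take $g=p=0$ and the test of Eq. \ref{test1}.
\end{itemize}
Eq. \ref{tolerance} holds in each case, and ${\cal E}\subset{\cal F}$.

On ${\cal E}$, the skeleton covers the ring except for an arc of length $O(h)$. Almost every covered point outside $J$ is crossed an even number of times, hence at least twice. It follows that
\[
(1-2\epsilon)\int_\Gamma g\,dl+\int_{X_0}^{X_N}p\,dx\geq(1-2\epsilon)\int\tilde w-\frac2K\max w-o(1).
\]
We apply Lemma \ref{lem_upper}(b), and then let $\epsilon,\eta\to0$ and $K\to\infty$.

\subsection{Addition of the cost of confinement}
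\label{sub_confine}

Write $\lambda=\lambda(\Omega)$ and fix a small $\eta>0$. Take a smooth open set containing $\overline\Omega$ whose eigenvalue is at least $\lambda-\eta$. Let $\phi$ be a smooth positive function on $\Tor$ that coincides near $\overline\Omega$ with the principal eigenfunctions of the components of this set. Then ${\cal L}\phi/\phi\leq-(\lambda-\eta)+q$, where $q\geq0$ is bounded and vanishes near $\overline\Omega$.

Let $\tilde\Pb$ be the law of the diffusion with force $f+2D\nabla\ln\phi$, with the same $D$ and the same initial law. Girsanov's formula reads
\begin{equation}
\frac{d\tilde\Pb}{d\Pb}=\frac{\phi(X(T))}{\phi(X(0))}\exp\left(-\int_0^T\frac{{\cal L}\phi}\phi(X(t))\,dt\right).
\label{girsanov}
\end{equation}
Let $B$ be a closed neighborhood of the support of $q$, disjoint from $\overline\Omega$. If $N_{\rm long}$ is the number of long steps, then $\int_0^Tq\,dt\leq C\dt\,(N_B+N_{\rm long})$. H\"older's inequality gives
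\begin{equation}
\Pb({\cal E})\leq Ce^{-(\lambda-\eta)T}\ \tilde\Ex\left[e^{C\dt N_B/\eta};{\cal E}\right]^\eta\ \tilde\Ex\left[e^{C\dt N_{\rm long}/\eta}\right]^\eta\ \tilde\Pb({\cal E})^{1-2\eta}.
\end{equation}
The first expectation is at most $e^{o(v)}$ by Eq. \ref{fewsteps}. The second is at most $(1+o(\dt))^N=e^{o(T)}$ by Lemma \ref{lem_step}. The last factor is bounded by Eq. \ref{coverbound}, in which $\ln T\leq\eta T+C$. Since $\eta$ is arbitrary,
\begin{equation}
-\ln\Pb({\cal E})\geq(1-o(1))(\lambda T+{\cal A}v).
\end{equation}
This proves the lower bounds on $-\ln\Pb({\cal E})$ in Theorems \ref{th_kin} and \ref{th_ml}.

\section{Lower bounds via a ballistic tour followed by confinement}
\label{sec_lower}

\subsection{Cost of one straight segment}

Let $\Phi(\zeta)=(\zeta,|\zeta|^2)$. Its expectation for a Gaussian of mean $m$ and variance $s$ per coordinate is $\Phi_{m,s}=(m,|m|^2+d\,s)$.

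\begin{lemma}\label{lem_block}
Let $cu\leq n\leq Cu$, let $(m,s)$ stay in a compact subset of $\mathbb R^d\times(0,\infty)$, and fix $\epsilon>0$. From any starting point $y$, with probability at least $e^{-n(H(m,s)+o(1))}$, the first $n$ steps satisfy
\begin{equation}
\max_{k\leq n}\left|X_k-y-k\sqrt{2D(y)\dt}\;m\right|\leq\epsilon h,\qquad
\max_j\Big|\sum_{k\in j,\,k<n}\big(\Phi(\zeta_k)-\Phi_{m,s}\big)\Big|\leq\epsilon u .
\label{block}
\end{equation}
\end{lemma}

{\it Proof.} The density of this Gaussian with respect to the standard one is $e^\chi$, where $\chi$ is a test. Multiply the law of each step by $e^{\chi(\zeta)}{\bf 1}_{\rm short}$ and normalize. By Lemma \ref{lem_step}, the normalizing constants are $1+o(1)$. Under the new law, $\Phi(\zeta_k)$ has conditional mean $\Phi_{m,s}+o(1)$ and bounded conditional variance.

The variances of the martingale parts of the sums over the different cells add up to $O(n)$. Chebyshev's inequality therefore gives the second condition with probability tending to one. By Doob's inequality, the partial sums of $\Phi(\zeta_k)-\Phi_{m,s}$ over time are uniformly $o(n)$, again with probability tending to one. On this event $\sum|\zeta_k|=O(n)$, so the path stays within distance $O(h)$ of $y$, where $D_j=D(y)+O(h)$. This gives the first condition.

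Since $\chi$ is an affine function of $\Phi$, the likelihood ratio on the same event is $e^{n(H(m,s)+o(1))}$. Returning to the original law proves the lemma. $\square$

\subsection{Cost of the tour}
\label{sub_tour}

Take the tour of Lemma \ref{lem_geo}(b) and two positive continuous functions $m(x)$ and $s(x)$. The parameter $\epsilon$ is chosen last, and the constants in $O(\epsilon)$ do not depend on it.

To the side from $y_i$ to $y_{i+1}$, of length $l$ and direction $e$, we assign $\lceil l/(m(y_i)\sqrt{2D(y_i)\dt})\rceil$ steps. Suppose that the trajectory is within $\epsilon h$ of $y_i$. We apply Lemma \ref{lem_block} with variance $s(y_i)$ and with the mean that aims exactly at $y_{i+1}$. This mean is $m(y_i)e+O(\epsilon)$. The trajectory then ends within $\epsilon h$ of $y_{i+1}$, so that we can continue by the Markov property.

The initial position is within $\epsilon h$ of the first vertex with probability $e^{-o(v)}$. By Lemma \ref{lem_geo}(b), the whole tour is followed with probability at least
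\begin{equation}
\exp\left(-v\left[(\kappa_d+\eta)\int_\Tor\frac{H(m,s)}{m\sqrt{2D}}\,dx+O(\epsilon)\right]\right).
\label{tourcost}
\end{equation}
It uses a deterministic number $O(v)$ of steps, hence a time $o(1)$. Each cell receives at least $cu$ steps, with $c$ independent of $\epsilon$, because it contains a ball of radius $c_0h$ around a vertex. At most $C_0$ sides contribute to a given cell, so the errors of Eq. \ref{block} add up to $O(\epsilon u)$ in each cell.

\subsection{Confinement that does not bias the inference}

Conditioning on a hard wall would distort the steps taken near the wall. We therefore confine the trajectory with a force that is large, but too weak to affect single steps.

Choose a smooth connected open set $\Omega'$, with closure in $\Omega$ and eigenvalue $\lambda'\leq\lambda+\eta$. Let the tour end in the cell of a point $x_*\in\Omega'$. Extend the eigenfunction $\phi$ of $\Omega'$ smoothly to $\Tor$. There is an open neighborhood $\Omega''$ of $\overline{\Omega'}$, with closure in $\Omega$, such that $\phi<0$ on $\overline{\Omega''}\setminus\overline{\Omega'}$ and $|\nabla\phi|\geq c$ there. We set
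\begin{equation}
\psi=G(\phi),\qquad G(z)=\sigma\ln(1+e^{z/\sigma}),\qquad\sigma=\dt^{1/4}.
\end{equation}
The function $G$ is convex. It satisfies $G'\leq G/\sigma$ and $zG'\leq G$, and also $G''\geq G'/(2\sigma)$ for $z\leq0$. From ${\cal L}\psi=G'(\phi){\cal L}\phi+DG''(\phi)|\nabla\phi|^2$, we obtain for small $\sigma$
\begin{equation}
{\cal L}\psi\geq-\lambda'\psi\ \text{ on }\Omega',\qquad{\cal L}\psi\geq0\ \text{ on }\Omega''\setminus\Omega'.
\label{subsolution}
\end{equation}

Let $\tilde\Pb$ now be the law of the diffusion with force $f+2D\nabla\ln\psi$, started near $x_*$ and run for a time $t\leq2v^2$. By Eqs \ref{girsanov} and \ref{subsolution}, $d\tilde\Pb/d\Pb\leq Ce^{\lambda't}$ on the paths that stay in $\Omega''$. Two events have $\tilde\Pb$-probability tending to one.

(i) The path stays in $\Omega''$. Indeed, the new generator maps $1/\psi$ to $-{\cal L}\psi/\psi^2$. This is at most $C/\sigma$ on $\Omega''$, since $\psi\geq\sigma\ln2$ on $\Omega'$. On $\partial\Omega''$ we have $1/\psi\geq e^{c/\sigma}$. By optional stopping, the exit probability is at most $C(1+t/\sigma)e^{-c/\sigma}$, which tends to zero because $t\leq\dt^{-2}$.

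(ii) In every cell $j$, each coordinate of the sum of $\Phi(\zeta_k)-\Phi_{0,1}$ over the $n'_j$ confined steps is at most $\epsilon(n'_j+u)$ in absolute value. Indeed, the new force is $O(\dt^{-1/4})$, so Lemma \ref{lem_step} applies. If $\xi$ is a coordinate of $\pm(\Phi(\zeta_k)-\Phi_{0,1})$, then $e^{c(\xi-\epsilon)}$ has conditional mean at most $1$ for a small $c=c(\epsilon)$. The total probability of failure is thus at most $Ch^{-d}e^{-c\epsilon u}$, which tends to zero by Eq. \ref{regime}.

Under the original law, (i) and (ii) therefore hold together with probability at least $ce^{-\lambda't}$.

\subsection{Choice of the mean and variance along the tour}
\label{sub_choice}

Suppose first that $T\leq2v^2$. The trajectory follows the tour and is then confined until time $T$. Let $\alpha_j$ be the fraction of the steps of cell $j$ that belong to the tour. It equals $1$ unless the cell meets $\Omega''$. Since $n_j\geq cu$, Eq. \ref{ratios} gives
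\begin{equation}
\frac{\hat D_j}{D_j}=1-\alpha_j+\alpha_j\left(s_j+t_j\,\frac{m_j^2}d\right)+O(\epsilon),\qquad0\leq t_j\leq1 .
\label{pooled}
\end{equation}
For $\hat D^{\rm kin}$ we have $t_j=1$. For $\hat D^{\rm ML}$ we have $t_j=1-\alpha_j|\bar e_j|^2$, where $\bar e_j$ is the direction of the sides averaged over the tour steps of the cell. For $d=1$ the tour of Appendix \ref{app_geometry} is monotone, so that $|\bar e_j|=1$.

Choose a continuous function $\tilde r$, as close to $r$ as we wish, with $a/D<\tilde r<b/D$ everywhere and $\tilde r=1$ near $\overline{\Omega''}$. Then take a small $m_0>0$. We use three choices.

(A) For $\hat D^{\rm kin}$, take $s=s(\tilde r)$ from Eq. \ref{omega} and $m=\max(s\,\omega(\tilde r),m_0)$. By Eq. \ref{identities}, $s+m^2/d$ lies in $[\tilde r,\tilde r+m_0^2]$, and $H(m,s)/m\leq\omega(\tilde r)+m_0/2$.

(B) For $\hat D^{\rm ML}$ and $d=1$, take $s=\tilde r$ and $m=\max(\sqrt{2V(\tilde r)},m_0)$. Then $H(m,s)/m\leq\sqrt{2V(\tilde r)}+m_0/2$. In the cells that meet $\Omega''$ we have $s_j=1$ and $m_j=m_0$. In all other cells $t_j=0$.

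(C) For either estimator and any $d$, take $s=(a+b)/(2D)$ and a constant $m$ such that $s+m^2/d<b/D$. This choice does not depend on $\eta$, $\tilde r$ or $m_0$.

In each case, Eq. \ref{pooled} puts all the estimates inside the band once $m_0$ and then $\epsilon$ are small enough. We combine Eq. \ref{tourcost} with the bound $ce^{-\lambda'T}$, and let successively $\epsilon\to0$, $m_0\to0$, $\tilde r\to r$ and $\eta\to0$. The choices (A), (B) and (C) give the upper bounds on $-\ln\Pb({\cal E})$ in Eqs \ref{main}, \ref{mainml} and \ref{mainmld} respectively.

If $T>2v^2$, we cut the time window into periods of durations between $v^2/2$ and $2v^2$. In each period we use a tour with choice (C), followed by confinement. To start from an arbitrary point, we put in front of the tour a straight segment of length between $1$ and $C$, cut into sides of length of order $h$. This costs $O(\dt^{-1/2})=O(v)$. The estimates on the sums of $\Phi$ add over the periods, so Eq. \ref{pooled} still holds for the whole trajectory. The total cost is at most $\lambda'T+O(v)\,T/v^2=(\lambda'+o(1))T$. This completes the proofs of Theorems \ref{th_kin} and \ref{th_ml}. $\square$

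\section{Inferred diffusion coefficient that is wrong everywhere}
\label{sec_everywhere}

We now prove Theorem \ref{th_empty}. If $\Omega=\emptyset$, then $r\neq1$ everywhere. We mark all the cells, so that $N_B=N$. For $\hat D^{\rm ML}$ with $r<1$ we use the lists of Eq. \ref{test3}. In the other cases we use the test of Eq. \ref{test2} with $m=0$. All these tests have $\Lambda_\chi(0)\leq-\min V(r)+\epsilon'$, and their coefficient $\theta$ is $0$ or $\frac12(1-1/r_j)$.

Since $v=o(N)$, Lemma \ref{lem_upper}(a) gives $-\ln\Pb({\cal E})\geq cN$. Under the additional condition of the theorem, all the tests have $\theta<\theta_0$, so that $c$ can be taken arbitrarily close to $\min V(r)$.

For the converse, let $x_*$ minimize $V(r(x))$. Choose $s_*$ close to $r(x_*)$ and strictly between $a(x_*)/D(x_*)$ and $b(x_*)/D(x_*)$. We follow the tour with choice (C), at cost $O(v)$. We cut the remaining steps into blocks of length of order $u$. To each block we apply Lemma \ref{lem_block} with variance $s_*$ and with the mean $O(\epsilon)$ that aims at the last vertex. These blocks stay in the cell of $x_*$. In that cell, Eq. \ref{pooled} holds with $(1-\alpha_j)s_*$ in place of $1-\alpha_j$. So ${\cal E}$ occurs, at a total cost of at most $N(V(s_*)+O(\epsilon))$. $\square$

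\section{Application to the inferred temperature in a disordered potential}
\label{sec_potential}

\subsection{Model}

As in the last example of Ref. \cite{monthus}, let $D=1/\beta$ and $f=-\nabla U$, where $U$ is a fixed smooth periodic sample of a disordered potential. The medium has a uniform temperature. The event ${\cal E}$ means that the data nevertheless show hot or cold regions outside $\Omega$.

\subsection{Large deviations for the inferred temperature profile}

The generator is symmetric with respect to the weight $e^{-\beta U}$. For $\emptyset\neq\Omega\neq\Tor$, Theorem \ref{th_kin} becomes
\begin{equation}
-\ln\Pb({\cal E})=(1+o(1))\left[T\min_{\phi\in H^1_0(\Omega)}\frac{\int|\nabla\phi|^2e^{-\beta U}}{\beta\int\phi^2e^{-\beta U}}+\kappa_d\,h^{1-d}\sqrt{\frac\beta{2\dt}}\int_\Tor\omega(r(x))\,dx\right].
\label{potential}
\end{equation}
With $\phi=e^{-\beta(\hat U-U)/2}$, the quotient equals
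\begin{equation}
\frac\beta4\,\frac{\int_\Omega|\nabla\hat U-\nabla U|^2e^{-\beta\hat U}}{\int_\Omega e^{-\beta\hat U}} .
\end{equation}
This is the rate function of Ref. \cite{monthus} for the inferred potential $\hat U$. At large $T$, a wrong temperature outside $\Omega$ thus has the same rate as the most likely inferred potential with infinite walls around $\Omega$.

The second term of Eq. \ref{potential} is the same for all samples, while the first can depend strongly on the sample. Taking $\phi=1$ except in a thin layer along $\partial\Omega$ gives, for fixed $\Omega$,
\begin{equation}
\limsup_{\beta\to\infty}\frac{\ln\lambda(\Omega)}\beta\leq-\Big(\min_{\partial\Omega}U-\min_{\overline\Omega}U\Big).
\end{equation}
If $\Omega$ contains a valley deeper than every point of its boundary, the rate with respect to $T$ is therefore exponentially small in $\beta$.

\section{Conclusion}
\label{sec_conclusion}

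We have found that the probability to infer a wrong diffusion profile, in the regime of Eq. \ref{regime}, involves three speeds.

(1) If the profile is correct on some region and $T\gg h^{1-d}/\sqrt{\dt}$, the speed is $T$, and the rate is the Dirichlet eigenvalue of that region.

(2) If the profile is correct somewhere and $T\ll h^{1-d}/\sqrt{\dt}$, the speed is $h^{1-d}/\sqrt{\dt}$. The rate is the weighted length of a shortest tour, for $\hat D^{\rm kin}$ in any dimension and for $\hat D^{\rm ML}$ in dimension one.

(3) If the profile is wrong everywhere, the speed is the number $T/\dt$ of steps.

These results are compatible with Eq. \ref{source}, because the wrong estimates rest on very few steps. In cases (1) and (2), Eq. \ref{fewsteps} and the bound $\Pb({\cal E})\geq e^{-C(T+v)}$ show that, given ${\cal E}$, only $O(T+v)$ of the $T/\dt$ steps start outside any fixed neighborhood of $\overline\Omega$, with probability tending to one. The inferred steady state thus vanishes in the limit wherever the inferred coefficient is forced to be wrong.

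We have not determined the exact second term for $\hat D^{\rm ML}$ in dimension $d\geq2$, the value of $\kappa_d$ for $d\geq3$, or the exact rate in Theorem \ref{th_empty} for large overestimates of a non-constant $D$.

\appendix

\section{Gaussian approximation of one step}
\label{app_step}

We prove Lemma \ref{lem_step}. For $t\leq\dt$ we have $X(t)-X(0)=M(t)+O(\dt^{3/4})$, where $M(t)=\int_0^t\sqrt{2D(X)}\,dW$. The It\^o isometry gives $\Ex|M(\dt)-\sqrt{2D_j}\,W(\dt)|^2=o(\dt)$. Hence $\zeta-W(\dt)/\sqrt{\dt}\to0$ in mean square, uniformly in the starting point.

With $D^*=\max D$, the process $\exp(z\cdot M(t)-|z|^2D^*t)$ is a supermartingale for every $z\in\mathbb R^d$. Its maximal inequality gives the bound on long steps, since $\ell\geq\dt^{1/8}$. For $0\leq\theta<D_j/(2D^*)$, we average the inequality $\Ex e^{z\cdot M(\dt)}\leq e^{|z|^2D^*\dt}$ over $z=\sqrt{\theta/(D_j\dt)}\,Z$ and obtain
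\begin{equation}
\Ex\exp\left(\frac{\theta|M(\dt)|^2}{2D_j\dt}\right)\leq\left(1-\frac{2\theta D^*}{D_j}\right)^{-d/2}.
\end{equation}
The force contributes only $o(1)$ to $\zeta$. So $\Ex e^{\theta|\zeta|^2}$ stays bounded for every fixed $\theta<\theta_0$.

If $M$ is stopped when the path leaves the ball of radius $\ell$, the same argument applies with $D^*=D_j+o(1)$. So $\Ex[e^{\theta|\zeta|^2};{\rm short}]$ stays bounded for every fixed $\theta<1/2$.

These bounds give uniform integrability on the compact sets of tests, also in the presence of a term $o(1)|\zeta|$. Together with the convergence of $\zeta$, this proves Eq. \ref{onestep} and its variants. $\square$

\section{Shortest curves through all the cells of a grid}
\label{app_geometry}

\subsection{Dimension one}

Here $L(M)=M-2$ for $M\geq2$, so $\kappa_1=1$. A curve that meets all the cells of the ring omits at most one arc, of length at most $2h$. This proves Lemma \ref{lem_geo}(a). For part (b), we join the centers of the cells in cyclic order, ending at the cell of $x_*$. From now on $d\geq2$.

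\subsection{Existence and value of the constant}

Projection on the cube shows that the curves defining $L(M)$ can be taken inside $[0,M]^d$. We cover a larger cube by translates of $[0,M]^d$, ordered so that consecutive ones are adjacent, and join copies of such a curve. This gives $L(M')\leq\lceil M'/M\rceil^d(L(M)+CM)$. Letting $M'\to\infty$ and then $M\to\infty$ shows that the limit in Eq. \ref{kappa} exists and is finite. An arc of length less than $1$ meets at most $2^d$ cells, so $\kappa_d\geq2^{-d}$.

For $d=2$, the lines $x_2=x_1+3i$ with $i\in\mathbb Z$ meet every closed cell. Their length per unit area is $\sqrt2/3$, and their pieces in $[0,M]^2$ can be joined at cost $O(M)$. Conversely, G\'erard, Vacavant and Favreau \cite{pixels} have proved that a planar curve of length $l$ meets at most $4+3l/\sqrt2$ closed unit cells. Hence $\kappa_2=\sqrt2/3$. Their bound is used only for this numerical value.

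\subsection{Lower bound on the weighted length}

Divide $\Tor$ into small fixed cubes, on each of which $g$ is almost constant. For Lemma \ref{lem_geo}(a), it is enough to show that the length of $\Gamma$ inside such an open cube $Q$ is at least $(\kappa_d|Q|-o(1))h^{1-d}$. We may assume that this length is $O(h^{1-d})$.

Fix $\eta>0$. Let $Q'\subset Q$ be a cube made of cells, at distance at least $\eta$ from $\partial Q$, with $|Q'|\geq|Q|-C\eta$. Consider the maximal arcs of $\Gamma$ in $Q$ that meet $Q'$. Each has length at least $\eta$, so their number is $k=O(h^{1-d})$.

The $2k$ ends of these arcs can be joined by a closed polygon of length $O(k^{1-1/d})=o(h^{1-d})$. To see this, divide $Q$ into a number of order $k$ of equal cubes, and visit them in an order in which consecutive cubes are adjacent.

Now take the arcs, this polygon, and a second copy of every other side of the polygon. They form a connected graph in which all degrees equal four. An Euler circuit of this graph is a single curve that meets all the cells of $Q'$. Therefore
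\[
{\rm length}(\Gamma\text{ in }Q)+o(h^{1-d})\geq h\,L(|Q'|^{1/d}/h)=(\kappa_d|Q'|+o(1))\,h^{1-d}.
\]
Letting $\eta\to0$ proves the claim.

\subsection{Construction of the tour}

Fix $M$ so large that $L(M)+1+CM\leq(\kappa_d+\eta)M^d$. On an almost shortest curve for $[0,M]^d$, select one point in each cell, and move it slightly into the interior of that cell. Joining these points in the order of their visits gives a polygon of length at most $L(M)+1$.

We repeat this polygon in $\lceil1/(Mh)\rceil^d$ adjacent cubes and join the copies as above. We then rescale by $h$, project on $\Tor$, and translate by a vector of $h\mathbb Z^d$ so that the last vertex is in the cell of $x_*$. Since one finite pattern is repeated, the constants $c_0$ and $C_0$ exist. The rescaled cubes overlap on a set of volume $O(h)$, so the bound on $\int_{\rm tour}g\,dl$ follows from a Riemann sum. This proves Lemma \ref{lem_geo}(b). $\square$

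\end{document}
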